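# SHOOT: Shallow-Cut Optimistic Optimization on a Tree for Convex–Non-concave Min-Max Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The EXOTIC algorithm of Maheshwari, Pimpalkhare and Chatterjee computes the global value of a convex–non-concave min-max problem by searching over $(d_x+1)$-tuples of the maximizing variable. Its optimality gap after $n$ inner iterations is $\tilde O(n^{-1/(d+1/\gamma)})$, where $d$ is the near-optimality dimension of the tuple objective and $\gamma$ is the rate of the inner solver. With a linearly convergent solver the gap is $\tilde O(n^{-1/d})$.

We show that the rate is governed by a smaller quantity: the near-optimality dimension $d_*$ of the single function $f(x^*,\cdot)$, where $x^*$ is an unknown optimal decision. We give a deterministic algorithm that needs no smoothness parameters and has gap $O((\log n/n)^{1/d_*})$ after $n$ first-order queries, or $e^{-\Omega(n)}$ when $d_*=0$. A randomized variant uses only function values. The analysis assumes the local smoothness condition of EXOTIC on a product partition.

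We prove that $d_*\le d$, and that the new rates are optimal up to the logarithm and the constant in the exponent. For smooth problems that are strongly convex in $x$ and have non-degenerate interior maximizers, convergence is geometric, although $d$ can be as large as $d_xd_y/2$.

## 1. Introduction

Robust design, Chebyshev approximation and the computation of security values in games all lead to the problem
$$v=\min_{x\in X}\max_{y\in Y}f(x,y),$$
with $f$ convex in $x\in\mathbb R^{d_x}$ but not concave in $y\in\mathbb R^{d_y}$. Local methods need not find $v$, so some global search over $Y$ is required.

For the maximization of one function, optimistic tree search adapts to the *near-optimality dimension*, which measures the size of the near-optimal sets [2, 3]. Instance-dependent bounds for certified maximization appear in [5, 6]. For min-max problems, semi-infinite programming offers methods that solve the inner maximization approximately at every iterate [7, 8], and methods that subdivide $Y$ adaptively [9]. The cost of repeated inner maximization depends on all the functions $f(x,\cdot)$ met along the way. In the convex–concave case, accurate inner solves were recently shown to be avoidable [10].

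The closest work is EXOTIC [1]. It writes $v$ as the maximum of a function $G$ on $Y^{d_x+1}$ and runs a tree search in which a convex solver estimates each value of $G$. Its rates cannot be substantially improved by treating $G$ as a general function with biased evaluations. For that problem, Fiegel, Gabillon and Valko [4, Theorems 1 and 3] prove upper and lower bounds that agree with the first two rows below, up to logarithmic factors in $n$.

| Method | Gap, positive dimension | Gap, dimension zero |
|---|---|---|
| EXOTIC, solver error $O(s^{-\gamma})$ after $s$ steps [1, Thm. 3.3] | $\tilde O(n^{-1/(d+1/\gamma)})$ | $\tilde O(n^{-\gamma})$ |
| EXOTIC, linearly convergent solver [1, Thm. 3.7] | $\tilde O(n^{-1/d})$ | $e^{-\tilde\Omega(\sqrt n)}$ |
| Ellipsoid method on a full grid of $Y$ | $\tilde O(n^{-1/D})$ | |
| **SHOOT (Theorem 3.2)** | $O((\log n/n)^{1/d_*})$ | $e^{-\Omega(n)}$ |

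Here $D$ is the dimension of the whole partition of $Y$. The table shows large-budget rates. Part (ii) of each theorem of [1] applies only below a fixed budget, and the last entry of the second row is the limit $d\downarrow0$ of part (i).

This article makes four contributions.

**(A)** We prove that $d_*\le\min\{d,D\}$ (Proposition 2.3). By contrast, each tuple entry that is not needed to determine $v$ contributes $D$ to a lower bound on $d$.

**(B)** We introduce SHOOT, which maintains one ellipsoid in $\mathbb R^{d_x}$ and one set of cells in $Y$. A single test, involving neither $v$ nor any smoothness constant, decides whether to shrink the ellipsoid or descend the tree.

**(C)** We prove the last row of the table (Theorem 3.2), also for an oracle that returns only values (Corollary 3.3), together with lower bounds (Theorem 3.4). No bound on the near-optimal sets of $f(x,\cdot)$ is assumed for $x\ne x^*$.

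**(D)** We quantify the gain on smooth problems (Proposition 3.6) and on the benchmark of [1] (Proposition 4.1).

Several ingredients are classical. Shallow cuts are due to Yudin and Nemirovski; see [11, Section 3.3]. Expanding the best cells one depth at a time is the principle of SequOOL [2]. Lower bounds from stored affine minorants go back to Kelley [12]; see also [13]. The average of the largest values in a list is a discrete conditional value-at-risk [14]. To our knowledge, the test that couples the two searches is new, as is its analysis.

**Notations.** We put $k=d_x+1$. Logarithms are natural, and norms are Euclidean unless stated otherwise. Tildes hide powers of $\log n$.

## 2. Reduction of the Near-optimality Dimension

Throughout, we assume that

- (i) $X\subset\mathbb R^{d_x}$ is compact and convex with non-empty interior, and $Y\subset\mathbb R^{d_y}$ is compact and non-empty;
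- (ii) $f:\mathbb R^{d_x}\times Y\to\mathbb R$ is continuous, and convex in its first argument.

The interior condition is met by passing to the affine hull of $X$. Boundedness of $X$ replaces the coercivity assumed in [1]; both solvers analysed in [1, Appendix E] also require it.

Fix any minimizer $x^*$ of $\max_y f(\cdot,y)$ on $X$. For a finite set or tuple $S$ of points of $Y$, let
$$G(S)=\min_{x\in X}\max_{y\in S}f(x,y).$$
With $W=Y^k$, we have $v=\max_W G$ [15; 1, Proposition 2.1]. Indeed, any $k$ of the compact convex sets $\{x\in X:f(x,y)\le\max_WG\}$ intersect, so all of them do by Helly's theorem.

For $\epsilon\ge0$, define
$$W(\epsilon)=\{w\in W:G(w)\ge v-\epsilon\},\qquad Y(\epsilon)=\{y\in Y:f(x^*,y)\ge v-\epsilon\}.$$
The following variant of the exchange theorem of Chebyshev approximation [16] relates these sets.

**Proposition 2.1.** *Every point of $Y(\epsilon)$ is the first entry of some tuple in $W(\epsilon)$.*

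Appendix A contains the proof.

Fix a hierarchical partition of $Y$. Its root, at depth $0$, is $Y$. Each cell is partitioned into at most $K$ non-empty children, where $K\ge2$, and each cell $b$ has a representative $y_b\in b$. The largest diameter of a cell at depth $h$ tends to zero as $h\to\infty$. Products of $k$ cells of equal depth form the *product partition* of $W$. The basic example is the *dyadic partition*, formed by the non-empty intersections of $Y$ with the dyadic subcubes of an enclosing cube.

A *support* is a set $S^*=\{y_1^*,\dots,y_r^*\}$, with $r\le k$, such that $G(S^*)=v$ and $G(S)<v$ for every non-empty proper subset $S$. Every maximizer of $G$ contains a support. Repeating entries of a support gives a maximizer $w^*\in W$.

**Assumption 1.** For one such $w^*$, there are $\nu>0$ and $\rho\in(0,1)$ with the following property. For every $h\ge0$, we have $G\ge v-\nu\rho^h$ on the depth-$h$ product cell containing $w^*$.

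This is Assumption 3 of [1] for the product partition. There it is imposed at every maximizer of $G$.

**Definition 2.2** (cf. [2]). Fix $C\ge1$. Let $N_h(\epsilon)$ be the number of depth-$h$ cells of $Y$ that meet $Y(\epsilon)$. Then $d_*$ is the least non-negative number such that
$$N_h(2\nu\rho^h)\le C\rho^{-d_*h}\qquad\text{for all }h\ge0 .$$
The dimension $d$ of [1] is defined in the same way from the cells of $W$ that meet $W(\epsilon)$. We also put $D=\log K/\log(1/\rho)$.

**Proposition 2.3.**

*(i) For the product partition and the same $\nu,\rho,C$, we have $d_*\le\min\{d,D\}$.*

*(ii) If, in addition, every cell of $Y$ has exactly $K$ children, then $d\ge(k-r)D$.*

*(iii) Suppose that $G(w)\ge v-L\|w-w^*\|^s$ on $W$ for some $L,s>0$. Consider any hierarchical partition of $W$ whose depth-$h$ cells have diameter $O(\beta^h)$, where $\beta\in(0,1)$, and let $d$ be its near-optimality dimension for the rate $\beta^s$. Then the dyadic partition of $Y$ satisfies Assumption 1 with $\rho=2^{-s}$, and $d_*\le d$ for a suitable $C$.*

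The proof is in Appendix B. Part (iii) with $s=1$ covers the sufficient conditions of [1, Proposition 3.11], whether or not the partition used there is a product.

## 3. Algorithm

### 3.1. The Oracle

A *query* at $(x,y)\in X\times Y$ returns $f(x,y)$ and some $g\in\partial_xf(x,y)$. We call the affine minorant $u\mapsto f(x,y)+\langle g,u-x\rangle$ its *answer*. One step of the subgradient solver of [1, Appendix E] uses $k$ values and one subgradient, so the two budgets differ by a factor of at most $k$. The set $X$ is known, and only queries are counted.

### 3.2. Algorithmic Apparatus

Let $E$ be an ellipsoid with centre $x$, let $g\ne0$, and put $\omega=\max_{u\in E}\langle g,u-x\rangle$. The shallow-cut update, recalled in Appendix C, gives an ellipsoid $\mathsf{Cut}(E,g)$ with
$$\mathsf{Cut}(E,g)\supseteq\Big\{u\in E:\langle g,u-x\rangle\le\frac{\omega}{2d_x}\Big\},\qquad \operatorname{vol}\mathsf{Cut}(E,g)\le e^{-1/(8k)}\operatorname{vol}E.\tag{1}$$
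We set $\mathsf{Cut}(E,0)=E$. Fix a ball $E_0\supseteq X$ centred at a point of $X$.

A run maintains an ellipsoid $E$ and a set $B$ of cells of equal depth, called the *beam*.

> **Algorithm 1: $\mathsf{Run}(m,T,\theta)$.**
>
> Start from $E=E_0$ and $B=\{Y\}$. In each round $t=1,\dots,2T$, let $x$ be the centre of $E$ and carry out the first step that applies.
>
> 1. If $x\notin X$, choose $g\neq0$ with $\langle g,u-x\rangle\le0$ for all $u\in X$, and set $E\leftarrow\mathsf{Cut}(E,g)$.
> 2. If $t\le T$ and $|B|\le m$, replace $B$ by the children of all its cells.
> 3. Otherwise, query $(x,y_b)$ for every $b\in B$. Order the cells $b_1,b_2,\dots$ so that their answers satisfy $\ell_1(x)\ge\ell_2(x)\ge\cdots$. Put
> $$\ell=(1-\theta)\ell_1+\frac\theta m\sum_{i=1}^m\ell_i\quad\text{if }t\le T,\qquad \ell=\ell_1\quad\text{if }t>T.$$
> Let $\sigma=\ell_1(x)-\ell(x)$ and $\omega=\max_E\ell-\ell(x)$.
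>    - (a) If $\omega<2d_x\sigma$, replace $B$ by the children of $b_1,\dots,b_m$.
>    - (b) Otherwise, set $E\leftarrow\mathsf{Cut}(E,\nabla\ell)$.

The idea behind step 3 is as follows. Few cells are near-optimal at $x^*$, so the average over *any* $m$ cells is well below $v$ there. If the $m$ best values at $x$ are nearly tied, their average therefore distinguishes $x$ from $x^*$, and we obtain a cut. If they are spread out, relative to the variation of $\ell$ on $E$, the ranking is reliable and we can descend. In neither case do we have to maximize $f(x,\cdot)$.

The full algorithm tries a fixed list of parameters.

> **Algorithm 2: SHOOT, with budget $n\ge32K$.**
>
> 1. For all $i,j\in\{2,4,8,\dots\}$, put $n_{ij}=n/(4Kij)$. Execute $\mathsf{Run}(m,T,1/j)$ for both choices below, skipping any with $mT=0$:
>    - *narrow:* $m=i$ and $T=\lfloor n_{ij}/m\rfloor$;
>    - *wide:* $T=\lceil i\log n\rceil$ and $m=\lfloor n_{ij}/T\rfloor$.
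> 2. Let $\hat v_n$ be the minimum over $X$ of the maximum of all answers received.
> 3. By Helly's theorem, at most $k$ of the answers already give this value. Collect their $y$-coordinates, with repetitions if needed, in $\hat w_n\in W$. Return $(\hat v_n,\hat w_n)$.

The last two steps use no queries. They amount to linear programming when $X$ is a polytope.

### 3.3. Analysis

**Proposition 3.1.** *SHOOT makes at most $n$ queries, and $\hat v_n\le G(\hat w_n)\le v$.*

This is checked in Appendix C. We measure performance by $\mathrm{Gap}(n)=v-\hat v_n$. It bounds both the error of the returned value and the sub-optimality of the returned tuple.

**Theorem 3.2.** *Suppose that Assumption 1 holds. There are constants $c_1,c_2,n_0>0$ such that, for all $n\ge n_0$, SHOOT satisfies*
$$\mathrm{Gap}(n)\le\begin{cases}c_1\left(\dfrac{\log n}{n}\right)^{1/d_*}&\text{if }d_*>0,\\[2ex] c_1e^{-c_2n}&\text{if }d_*=0.\end{cases}$$
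*The algorithm does not use $\nu$, $\rho$, $C$, $d_*$ or $x^*$.*

Appendix D.1 gives the proof. If there are several minimizers $x^*$, the theorem holds for each of them. Subgradients can also be avoided, which leaves only the function evaluations that EXOTIC uses to score its nodes.

**Corollary 3.3.** *Under Assumption 1, a randomized version of SHOOT uses at most $(2d_x+1)n$ exact values of $f$ and no other oracle. For all large $n$, it satisfies the bounds of Theorem 3.2 with probability at least $1-e^{-n}$.*

This is proved in Appendix D.2. The exponent $1/d_*$ cannot be improved in general.

**Theorem 3.4.** *Let $Y=[0,1]^{d_y}$ carry the dyadic partition, and let $\nu=2$, $\rho=1/2$ and $d_0\in[0,d_y]$. There are $C,c>0$, depending only on $d_y$ and $d_0$, with the following property. For every randomized algorithm that makes $n\ge 1$ queries and outputs a number $\hat v$, some instance satisfying Assumption 1 has $d_*\le d_0$ and*
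$$\mathbb E|\hat v-v|\ge\begin{cases}c\,n^{-1/d_0}&\text{if }d_0>0,\\ c\,8^{-n}&\text{if }d_0=0.\end{cases}$$

Bounds of these orders are known for the maximization of one function [4, Theorem 1]. Appendix D.3 adapts the standard hidden-bump argument to continuous instances and to estimation of the value. The constants of Theorem 3.2 are uniform over those instances.

**Remark 3.5.** The constants in Theorem 3.2 depend on the instance. In particular, they involve a lower bound $\lambda>0$ on the multipliers of the support (Lemma D.1), which does not appear in [1]. Its positivity is proved rather than assumed. Like EXOTIC, SHOOT returns a value and a tuple, not a near-optimal $x$. We make no claim about the non-convex–concave problems also treated in [1].

### 3.4. Sufficient Conditions for Geometric Convergence

**Proposition 3.6.** *Let $Y=[0,1]^{d_y}$ carry the dyadic partition. Suppose that $f$ is $C^2$ and uniformly strongly convex in $x$. Suppose also that every global maximizer of $f(x^*,\cdot)$ is interior and has a negative definite Hessian. Then Assumption 1 holds with $\rho=1/4$, and for a suitable $C$,*
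$$d_*=0,\qquad d\ge(d_x+1-r)\,d_y/2 .$$

See Appendix E for the proof. When the maximizer is unique, $r=1$. The guarantee of [1] at this $\rho$ is then no better than $\tilde O(n^{-2/(d_xd_y)})$, even with a linearly convergent solver. Theorem 3.2 gives $e^{-\Omega(n)}$.

## 4. Study of a Benchmark

The hand-crafted example of [1, Section 4.1] is
$$f(x,y)=-(\mathbf 1^\top y)^3+(\mathbf 1^\top x)(\mathbf 1^\top y),\qquad X=[-c,c]^{d_x},\quad Y=[-1,1]^{d_y},$$
with $c>3d_y^2/d_x$.

**Proposition 4.1.** *For the dyadic partition, this problem satisfies Assumption 1 with $\rho=1/2$. For a suitable $C$,*
$$d_*=d_y-\tfrac12,\qquad d\ge d_xd_y-\tfrac12 .$$

The computation is in Appendix F. For the case $(d_x,d_y)=(20,3)$ tested in [1], the dimension in the guarantee drops from at least $59.5$ to $2.5$. This compares proved bounds; we report no experiments.

## Appendix A. Proof of Proposition 2.1

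Let $y\in Y(\epsilon)$, and let $(y_1,\dots,y_k)$ maximize $G$. Since $G$ is symmetric, it suffices to show that replacing some $y_j$ by $y$ gives a tuple in $W(\epsilon)$.

Suppose not. Then for each $j$ there is $x_j\in X$ with
$$f(x_j,y)<v-\epsilon,\qquad f(x_j,y_i)<v\quad(i\ne j).$$
Apply Radon's theorem to the $d_x+2$ points $x^*,x_1,\dots,x_k$. It gives a partition $\{1,\dots,k\}=I\sqcup J$ and a point $z\in X$ with two representations as a convex combination:
$$z=\alpha_0x^*+\sum_{j\in I}\alpha_jx_j=\sum_{j\in J}\alpha_jx_j .$$

If $\alpha_0=1$, the second representation gives $f(x^*,y)<v-\epsilon$, contradicting $y\in Y(\epsilon)$. So $\alpha_0<1$. Since $f(x^*,y_i)\le v$, the first representation gives $f(z,y_i)<v$ for $i\in J$. The second gives the same for $i\in I$. Hence $G(y_1,\dots,y_k)<v$, a contradiction. ∎

## Appendix B. Proof of Proposition 2.3

(i) By Proposition 2.1, each cell meeting $Y(\epsilon)$ is the first factor of a product cell meeting $W(\epsilon)$. Thus $d_*\le d$. Also $N_h(\epsilon)\le K^h=\rho^{-Dh}$, so $d_*\le D$.

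(ii) Every tuple beginning with $y_1^*,\dots,y_r^*$ lies in $W(0)$. Therefore $C\rho^{-dh}\ge K^{(k-r)h}$ for all $h$. Let $h\to\infty$.

(iii) Dyadic product cells have diameter $O(2^{-h})$, which gives Assumption 1 with $\rho=2^{-s}$ and some $\nu$.

Let $\nu'$ be the constant used to define $d$ for the other partition, and put $\epsilon=2\nu2^{-sh}$. For large $h$, take the largest $h'$ with $2\nu'\beta^{sh'}\ge\epsilon$. Then $\beta^{h'}=\Theta(2^{-h})$. Hence $W(\epsilon)$ is covered by $O(2^{sdh})$ cells of diameter $O(2^{-h})$.

By Proposition 2.1, the projections of these cells onto the first entry cover $Y(\epsilon)$. Each projection meets $O(1)$ dyadic cells of depth $h$. So $N_h(\epsilon)=O(\rho^{-dh})$, and enlarging $C$ handles the finitely many small $h$. ∎

## Appendix C. The Ellipsoid Update and Proof of Proposition 3.1

Choose affine coordinates in which $E$ is the unit ball and $\langle g,u-x\rangle=\omega u_1$. Put
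$$a=\frac{2d_x+1}{2d_x+2},\qquad\xi=\frac{d_x^2-1}{d_x^2-1/4},$$
$$\mathsf{Cut}(E,g)=\Big\{u:\frac{(u_1+1-a)^2}{a^2}+\xi\sum_{i\ge2}u_i^2\le1\Big\}.$$
On $E$, the defining expression is at most $(u_1+1-a)^2/a^2+\xi(1-u_1^2)$. This function of $u_1$ is convex and equals $1$ at $u_1=-1$ and at $u_1=1/(2d_x)$. The inclusion in (1) follows.

The volume ratio is $3/4$ if $d_x=1$. Otherwise it is $a\,\xi^{-(d_x-1)/2}\le e^{-1/(2k)}e^{3/(8k)}$. In both cases (1) holds.

For Proposition 3.1, note that a beam never has more than $Km$ cells. A run therefore makes at most $2KmT\le2Kn_{ij}$ queries, and the total is at most $\sum_{i,j}n/(ij)=n$.

The narrow run with $i=j=2$ is executed because $n\ge32K$. It makes a query because $E_0$ is centred in $X$, so $\hat v_n$ is defined. Each answer is a minorant of the corresponding $f(\cdot,y)$, which gives $\hat v_n\le G(\hat w_n)\le v$. ∎

## Appendix D. Proof of Main Results

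By convexity, continuity and compactness, the functions $f(\cdot,y)$ have a common Lipschitz constant $L_x>0$ on $X+[-2,2]^{d_x}$. Put $V=\sqrt{d_x}\,L_x\operatorname{diam}X$. Every answer varies by at most $V$ on $X$.

Call a cell *marked* if it contains a point of the support $S^*$. Let $y_{h,j}$ be the representative of the depth-$h$ cell containing $y_j^*$.

### D.1. Material Required to Prove Theorem 3.2

**Lemma D.1.** *Under Assumption 1, there are $\lambda\in(0,1]$ and $\bar\nu\ge\nu$ with the following property. For each $h\ge0$, there are weights $\lambda_{h,1},\dots,\lambda_{h,r}\ge\lambda$ summing to one such that*
$$\sum_{j=1}^r\lambda_{h,j}f(x,y_{h,j})\ge v-\bar\nu\rho^h\qquad\text{for all }x\in X.\tag{2}$$

*Proof.* Assumption 1 gives $\min_x\max_jf(x,y_{h,j})\ge v-\nu\rho^h$. The convex–concave minimax theorem [17], applied on the product of $X$ and the simplex, gives probability weights satisfying (2) with $\nu$ in place of $\bar\nu$.

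Suppose that $\liminf_h\min_j\lambda_{h,j}=0$. Along a subsequence, the weights converge to a probability vector $\lambda_\infty$ with a zero entry. Since $y_{h,j}\to y_j^*$, we obtain $\sum_j\lambda_{\infty,j}f(x,y_j^*)\ge v$ for all $x\in X$. A proper subset of $S^*$ then has value $v$, contrary to the definition of a support.

Thus all weights are at least some $\lambda\in(0,1/r]$ for all large $h$. At the finitely many remaining depths, use uniform weights and enlarge $\nu$ to $\bar\nu$. ∎

Put $\delta_h=\bar\nu\rho^h$ and
$$\Gamma_H=8k\left(d_x\log\Big(1+\frac V{\delta_H}\Big)+\log\frac{\operatorname{vol}E_0}{\operatorname{vol}X}\right).$$

The next lemma is the core of the argument. For use in Corollary 3.3, it allows inexact answers. An affine answer $\ell$ to the query $(x,y)$ is *$\eta$-accurate* if $\ell\le f(\cdot,y)$ on $X$, if $\ell$ varies by at most $V$ on $X$, and if $\ell(x)\ge f(x,y)-\eta$.

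**Lemma D.2.** *Let Assumption 1 hold, let $H\ge0$ be an integer, and suppose that all answers are $\delta_H$-accurate. If SHOOT executes a run with*
$$0<\theta\le\frac{\lambda}{2d_x+1},\qquad m\ge2N_h(4\delta_h/\theta)\ \text{ for }0\le h<H,\qquad T>H+\Gamma_H,$$
*then $\mathrm{Gap}(n)\le6\delta_H$.*

*Proof.* Suppose that $\hat v_n<v-6\delta_H$. Let $x'\in X$ attain the minimum defining $\hat v_n$, so every answer is less than $v-6\delta_H$ at $x'$. Define
$$z=\frac{x^*+x'}2,\qquad\tau=\frac{\delta_H}{V+\delta_H},\qquad Z=z+\tau(X-z),\qquad v_h=v-\delta_h-\delta_H .$$
Then $z\in Z\subseteq X$. We show that the run never removes any point of $Z$, and obtain a contradiction from volumes.

Call round $t$ *regular* if $t\le T$ or its beam has depth at least $H$.

**Claim 1.** *If a regular round at depth $h$ executes step 3, then $\ell<v_h$ on $Z$.*

The function $\ell$ is a convex combination of answers. Hence $\ell(x')<v-6\delta_H$, and each answer in the combination is at most $v$ at $x^*$.

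If $h\ge H$, this gives $\ell(z)<v-3\delta_H\le v_h-\delta_H$.

If $h<H$, then $t\le T$. At most $m/2$ of the distinct cells $b_1,\dots,b_m$ meet $Y(4\delta_h/\theta)$. The answers of the others are below $v-4\delta_h/\theta$ at $x^*$, and they have total weight at least $\theta/2$ in $\ell$. Thus $\ell(x^*)\le v-2\delta_h$, and
$$\ell(z)<v-\delta_h-3\delta_H<v_h-\delta_H.$$

In both cases the claim follows, because $\ell\le\ell(z)+\tau V\le\ell(z)+\delta_H$ on $Z$.

**Claim 2.** *Regular rounds preserve the following property: $Z\subseteq E$, and $B$ contains every marked cell of its depth. Moreover, a cut made in a regular round that starts with this property has non-zero direction.*

For steps 1 and 2 this is immediate. Consider step 3 at depth $h$, and put $M=\ell_1(x)$. Let $\ell_{(j)}$ be the answer for the cell containing $y_j^*$. By (2) and $\delta_H$-accuracy,
$$M\ge\sum_j\lambda_{h,j}\ell_{(j)}(x)\ge v_h.\tag{3}$$

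*Case (b): the ellipsoid is cut.* For $u\in Z$, Claim 1 and (3) give
$$\langle\nabla\ell,u-x\rangle=\ell(u)-\ell(x)<M-\ell(x)=\sigma\le\frac\omega{2d_x}.$$
If $\nabla\ell=0$, both ends of this chain vanish, which is impossible. So $\nabla\ell\ne0$, and (1) shows that $Z$ remains in the ellipsoid.

*Case (a): the beam descends.* Here $\sigma>0$, so $t\le T$. Let $A=\frac1m\sum_{i\le m}\ell_i(x)$, so that $\sigma=\theta(M-A)$.

Suppose that a marked cell is not among $b_1,\dots,b_m$. Its answer is at most $A$ at $x$, and it has weight at least $\lambda$ in (3). Therefore
$$v_h\le M-\lambda(M-A)\le M-(2d_x+1)\sigma<\ell(x)-\omega=\min_E\ell\le\ell(z).$$
The strict inequality uses $\ell(x)=M-\sigma$ and $\omega<2d_x\sigma$. The equality uses the symmetry of $E$ about $x$. This contradicts Claim 1. So every marked cell is expanded, which proves Claim 2.

**Counting rounds.** The property in Claim 2 holds initially, and hence throughout the first $T$ rounds. While it holds, $\operatorname{vol}E\ge\tau^{d_x}\operatorname{vol}X$. By (1), at most $\Gamma_H$ cuts can have occurred.

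Every round either cuts or descends. Since $T>H+\Gamma_H$, the beam has depth at least $H$ after round $T$. The remaining $T$ rounds are therefore regular too, and they preserve the property.

None of these rounds descends, because step 2 is disabled and $\sigma=0$ in step 3. They make $T>\Gamma_H$ cuts, a contradiction. ∎

**Proof of Theorem 3.2.** We first note that, for all integers $a,h\ge0$,
$$N_h(2\nu\rho^{h-a})\le CK^a\rho^{-d_*h}.\tag{4}$$
If $h<a$, there are at most $K^a$ cells at depth $h$. If $h\ge a$, each counted cell descends from one of the $N_{h-a}(2\nu\rho^{h-a})$ cells counted at depth $h-a$. Each of those has at most $K^a$ descendants at depth $h$, and (4) follows.

Let $j$ be the least power of two with $j\ge(2d_x+1)/\lambda$. Let $a$ be the least non-negative integer with $\rho^{-a}\ge2j\bar\nu/\nu$. Put
$$C_1=2CK^a,\qquad C_2=1+\Gamma_0+8kd_x\log(1/\rho).$$
By (4), $2N_h(4j\delta_h)\le C_1\rho^{-d_*h}$. Also $\Gamma_H\le\Gamma_0+8kd_xH\log(1/\rho)$, so $H+\Gamma_H<C_2(H+1)$.

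Lemma D.2 now shows that, for any run with $\theta=1/j$ and any integer $H\ge0$,
$$m\ge C_1\rho^{-d_*H}\ \text{ and }\ T\ge C_2(H+1)\quad\Longrightarrow\quad\mathrm{Gap}(n)\le6\bar\nu\rho^H.\tag{5}$$

*Case I ($d_*>0$).* Let $i\ge2$ be the least power of two with
$$i\ge C_2\Big(1+\frac1{d_*\log(1/\rho)}\Big).$$
The wide run for $(i,j)$ has $T\ge i\log n$ and $m=\Theta(n/\log n)$. For large $n$, we have $C_1\le m\le n$ and $\log n\ge1$. Take
$$H=\Big\lfloor\frac{\log(m/C_1)}{d_*\log(1/\rho)}\Big\rfloor .$$
Both conditions in (5) hold. Hence
$$\mathrm{Gap}(n)\le\frac{6\bar\nu}\rho\Big(\frac{C_1}m\Big)^{1/d_*}=O\Big(\Big(\frac{\log n}n\Big)^{1/d_*}\Big).$$

*Case II ($d_*=0$).* Let $i$ be the least power of two with $i\ge C_1$. The narrow run for $(i,j)$ has $m=i$ and $T=\lfloor n/(4Ki^2j)\rfloor$. For large $n$, apply (5) with $H=\lfloor T/C_2\rfloor-1$. This gives
$$\mathrm{Gap}(n)\le6\bar\nu\rho^{-3}\,\rho^{\,n/(4Ki^2jC_2)}.\qquad∎$$

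### D.2. Proof of Corollary 3.3

We simulate each query by finite differences at a randomly perturbed point, following an idea of Lee, Sidford and Vempala [18].

For a query $(x,y)$, write $\phi=f(\cdot,y)$, $s=e^{-n^2}$ and $R=1+\operatorname{diam}X$. Draw $p$ uniformly from $x+[-s,s]^{d_x}$. Using $2d_x+1$ values, compute
$$q_i^\pm=\pm\frac{\phi(p\pm s^2e_i)-\phi(p)}{s^2},\qquad \ell(u)=\phi(p)+\langle q^+,u-p\rangle-R\|q^+-q^-\|_1 .$$

Every subgradient $g$ at $p$ satisfies $q_i^-\le g_i\le q_i^+$. Since $\|u-p\|_\infty\le R$ for $u\in X$, we get $\ell\le\phi$ on $X$. Also $|q_i^\pm|\le L_x$, so $\ell$ varies by at most $V$ on $X$.

As functions of $p$, the quotients satisfy $q_i^-(p)=q_i^+(p-s^2e_i)$. Integrating their difference over $p_i$ leaves two intervals of length $s^2$, so $\mathbb E(q_i^+-q_i^-)\le L_xs$. Thus, conditionally on the past, the non-negative error $\phi(x)-\ell(x)$ has mean at most $(2+R)d_xL_xs$.

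In the proof of Theorem 3.2, the depth $H$ is deterministic and at most $n$. By Markov's inequality and a union bound, all answers are $\delta_H$-accurate except with probability at most
$$\frac{n(2+R)d_xL_xe^{-n^2}}{\bar\nu\rho^n}.$$
This is below $e^{-n}$ for large $n$. Outside this event, the proof of Theorem 3.2 applies unchanged. ∎

### D.3. Proof of Theorem 3.4

All distances in this subsection use the sup norm. We take $f(x,y)=\psi(y)$ with $\psi$ being $2$-Lipschitz. Then $v=\max\psi$, and a support is a single maximizer. Assumption 1 holds with $\nu=2$ and $\rho=1/2$, and Lemma D.1 holds with $\lambda=1$ and $\bar\nu=2$.

*Case I ($d_0>0$).* Put $\kappa=2^{-d_y/d_0}\le1/2$. Let $P$ be the $d_y$-fold product of the self-similar subset of $[0,1]$ generated by $t\mapsto\kappa t$ and $t\mapsto1-\kappa+\kappa t$.

At level $j$, the set $P$ is covered by $2^{jd_y}=\kappa^{-jd_0}$ cubes of side $\kappa^j$. Their lower corners lie in $P$ and are $\kappa^j$-separated. The covering shows that the $4\cdot2^{-h}$-neighbourhood of $P$ meets at most $C2^{d_0h}$ dyadic cells of depth $h$, with $C$ depending only on $d_y$.

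Take the least $j$ with $2^{jd_y}\ge2n$, and put $\eta=\kappa^j/2$. Then $\eta\ge\frac12(2^{d_y+1}n)^{-1/d_0}$. For each lower corner $p$ at this level, define
$$\psi_0(y)=-\operatorname{dist}(y,P),\qquad\psi_p(y)=\psi_0(y)+\max\{0,\eta-\|y-p\|\}.$$
Their maxima are $0$ and $\eta$. For each of these functions, the $\epsilon$-optimal points lie within $\epsilon$ of $P$, so $d_*\le d_0$.

The open balls of radius $\eta$ around the corners are disjoint. On $\psi_0$, the algorithm therefore misses the ball around some $p$ with probability at least $1/2$. On that event it gives the same output for $\psi_0$ and $\psi_p$. One of the two expected errors is at least $\eta/4$.

*Case II ($d_0=0$).* We construct random nested open cubes $I_j$ of side $4^{-j}$, starting with the interior of $Y$. Let $\Delta_j(y)$ be the distance from $y$ to $\mathbb R^{d_y}\setminus I_j$, and put $\phi_j=\min\{\Delta_j,4^{-j-1}\}$.

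The function $\phi_j$ is maximal on a concentric cube of side $4^{-j}/2$. Split that cube into $2^{d_y}$ equal subcubes, and let $I_{j+1}$ be the interior of a uniformly chosen one. For $a\in\{1/2,1\}$, set
$$\psi_a=\sum_{j=0}^n\phi_j+a\Delta_{n+1}.$$
The summands vary on disjoint shells, so $\psi_a$ is $1$-Lipschitz. All summands are maximal at the centre $p$ of $I_{n+1}$. The two choices of $a$ give maxima that differ by $4^{-n-2}$.

We claim that $\psi_a(p)-\psi_a(y)\ge\|y-p\|/16$. This is clear on $I_{n+1}$. Otherwise, take the least $j\ge1$ with $y\notin I_j$. Then $\|y-p\|\le4^{1-j}$, while summand $j$ vanishes at $y$ and is at least $4^{-j-1}$ at $p$. This proves the claim, so $d_*=0$ with $C$ depending only on $d_y$.

Consider the event that query $t$ lies outside $I_t$ for every $t\le n$. If this holds for the earlier queries, their answers are determined by $I_1,\dots,I_{t-1}$ and the algorithm's random seed. Query $t$ then misses $I_t$ with conditional probability at least $1/2$.

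The event therefore has probability at least $2^{-n}$, and on it the output does not depend on $a$. Averaging over $a$ and the cubes gives an instance with expected error at least $2^{-n}4^{-n-2}/2$. ∎

## Appendix E. Proof of Proposition 3.6

Take any support. The minimax theorem gives probability weights $\lambda_j$ with $\sum_j\lambda_jf(x,y_j^*)\ge v$ on $X$. They are positive by minimality of the support.

Evaluating at $x^*$ shows that each $y_j^*$ maximizes $f(x^*,\cdot)$, so $\nabla_yf(x^*,y_j^*)=0$. It also shows that $x^*$ minimizes the weighted sum. With $\mu$ the modulus of strong convexity,
$$\sum_j\lambda_jf(x,y_j^*)\ge v+\frac\mu2\|x-x^*\|^2\qquad(x\in X).$$

Let $L$ bound the norm of the Hessian of $f$ on $X\times Y$. If $\|y_j-y_j^*\|\le t$, Taylor's theorem gives
$$f(x,y_j)\ge f(x,y_j^*)-Lt\|x-x^*\|-Lt^2.$$
Averaging and minimizing over $x$ yields $G(y_1,\dots,y_r)\ge v-(L+L^2/(2\mu))t^2$. With $t=\sqrt{d_y}\,2^{-h}$, this is Assumption 1 with $\rho=1/4$.

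The global maximizers of $f(x^*,\cdot)$ are isolated, hence finitely many. By the Hessian condition and compactness, $Y(\epsilon)$ lies within $O(\sqrt\epsilon)$ of them. Therefore $N_h(2\nu4^{-h})=O(1)$, and $d_*=0$ for a suitable $C$. The bound on $d$ is Proposition 2.3(ii) with $D=d_y/2$. ∎

## Appendix F. Proof of Proposition 4.1

The function $f$ is uniformly Lipschitz in $y$, so Assumption 1 holds with $\rho=1/2$. By [1, Proposition 4.1], $v=d_y^3/4$ and $\mathbf 1^\top x^*=3d_y^2/4$. Writing $s=\mathbf 1^\top y$, we have
$$v-f(x^*,y)=(s+d_y)(s-d_y/2)^2 .$$
For small $\epsilon$, the set $Y(\epsilon)$ therefore consists of a corner region of diameter $O(\epsilon)$ and a slab of width $\Theta(\sqrt\epsilon)$ around $s=d_y/2$. Thus $N_h(2\nu2^{-h})=\Theta(2^{h(d_y-1/2)})$, which gives $d_*$.

Now let $y$ lie in this slab, so that $s>0$. If $\mathbf 1^\top x\le\mathbf 1^\top x^*$, then $f(x,-\mathbf 1)\ge v$. Otherwise $f(x,y)\ge f(x^*,y)\ge v-\epsilon$. Every tuple beginning with $(-\mathbf 1,y)$ therefore belongs to $W(\epsilon)$.

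The remaining $d_x-1$ entries are free. Hence $W(2\nu2^{-h})$ meets $\Omega(2^{h(d_xd_y-1/2)})$ product cells of depth $h$. ∎
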